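# THE ELLIPSOIDAL PROJECTION METHOD FOR VARIATIONAL INEQUALITIES: A SHORT PROOF OF ONE-STEP CONTRACTION, A COUNTEREXAMPLE TO CONVERGENCE, AND A CONVERGENT VARIANT

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper reexamines the convergence theorem of Baek and Ahn for variational inequalities with a continuous, positive definite Jacobian over a bounded polyhedral set with nonempty interior. The theorem has two parts. The first, that one iteration contracts the distance to the solution when the step parameter is below a threshold depending on the current point, is proved in a few lines without lemmas. The second, convergence for a small fixed parameter, is shown to be false. Two substitutes are proved for small fixed parameters. The original method converges for gradient maps under nondegenerate constraints, and a modified method, which projects onto an ellipsoid at every step with a different radius, converges under the original assumptions alone.

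## 1. Introduction

Let $K=\{x\in R^n\mid Ax\le b\}$ be bounded with nonempty interior, and let $f$ be continuously differentiable with $\nabla f$ positive definite, but not necessarily symmetric, on $K$. These assumptions hold throughout. The problem $VI(K,f)$ asks for the unique $x^*\in K$ satisfying

$$f(x^*)^T(x-x^*)\ge 0\quad\forall x\in K.$$

The classical projection method (Dafermos [4], Pang and Chan [9]) projects $q^k=x^k-\gamma G^{-1}f(x^k)$ onto $K$, where $\gamma>0$ and $G$ is symmetric positive definite. Baek and Ahn [2] project onto an inscribed ellipsoid instead. Their main result consists of two assertions.

**(A)** Given an interior point $x^k$, every sufficiently small $\gamma$ gives $\|x^{k+1}-x^*\|_G\le\lambda\|x^k-x^*\|_G$ with $\lambda<1$. This is Proposition 2 of [2].

**(B)** For a sufficiently small fixed $\gamma$, the sequence $\{x^k\}$ converges to $x^*$.

In [2], (A) rests on three lemmas and (B) is deduced by induction. We know of no other proof. However, Lemma 2 of [2] lets $\gamma\to0$ with $x^k$ held fixed, so its threshold depends on $x^k$. The induction needs one $\gamma$ below all these thresholds.

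Section 3 proves (A) in full, without the three lemmas. **We do not prove (B) as stated, because it is false.** Section 5 gives an affine problem in $R^3$ and one starting point from which the method fails for every sufficiently small $\gamma$. Section 6 extends this to the practical version of [2]. In place of (B), we prove convergence of the original method for gradient maps under nondegeneracy (Section 3), and of a modified method without further assumptions (Section 4).

Several ideas come from earlier work. The computation for (A) is the classical one for projection methods [4, 9]. The gradient case follows the nondegenerate affine scaling argument of Dikin (see Vanderbei and Lagarias [11], and Gonzaga and Carlos [6] for convex programs). The modified method is a fixed-step analogue of the Hessian barrier algorithm of Bomze, Mertikopoulos, Schachinger and Staudigl [3], who treat minimization with a line search. Its Lyapunov function comes from a Bregman distance, as in Alvarez, Bolte and Brahic [1]. De Marchi, Malitsky and Taylor [5] handle the blow-up of this distance at a boundary solution for mirror descent in convex minimization. Failures of affine scaling in other settings were found by Mascarenhas [7] and Muramatsu [8].

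## 2. The ellipsoidal projection scheme

Replacing $x$, $A$, $f$ by $G^{1/2}x$, $AG^{-1/2}$, $G^{-1/2}f$, we may take $G=I$. By compactness and convexity of $K$, there are $0<\nu\le L$ such that, on $K$,

$$(f(x)-f(x'))^T(x-x')\ge\nu\|x-x'\|^2,\qquad \|f(x)-f(x')\|\le L\|x-x'\|. \tag{1}$$

Let $a_1^T,\dots,a_m^T$ be the rows of $A$, assumed nonzero, and put

$$s_i(x)=b_i-a_i^Tx,\qquad Q_k=\sum_i\frac{a_ia_i^T}{s_i(x^k)^2},\qquad \alpha_k=\sqrt{f(x^k)^TQ_k^{-1}f(x^k)}.$$

The slacks $s_i$ are bounded and $A$ has rank $n$, so $\alpha_k$ is bounded. With $q^k=x^k-\gamma f(x^k)$, the method of [2] is

$$x^{k+1}=\begin{cases}q^k&\text{if }q^k\in\operatorname{int}(K)\quad\text{(plain step)},\\ x^k-\gamma(I+\gamma\alpha_kQ_k)^{-1}f(x^k)&\text{otherwise}\quad\text{(ellipsoidal step)}.\end{cases} \tag{2}$$

When discussing one step we drop $k$ and write $x^+=x+d$ and $u_i=a_i^Td/s_i$. Thus $s_i^+=s_i(1-u_i)$ and $\|u\|^2=d^TQd$. An ellipsoidal step satisfies

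$$\|d\|^2+\gamma\alpha\|u\|^2=-\gamma f(x)^Td\le\gamma\alpha\|u\|$$

with $d\ne0$. Hence $\|u\|<1$, and the iterates remain in $\operatorname{int}(K)$.

## 3. Convergence property of the original scheme

Assertion (A) requires no estimate on the ellipsoid, because at a given interior point every small step is plain.

**Proposition 1** *Let $x^k\in\operatorname{int}(K)$, $0<\gamma<2\nu/L^2$ and $\lambda=\sqrt{1-2\gamma\nu+\gamma^2L^2}<1$. If $\gamma\|f(x^k)\|<\operatorname{dist}(x^k,\partial K)$, then (2) gives*

$$\|x^{k+1}-x^*\|\le\lambda\|x^k-x^*\|.$$

*More generally, this bound holds for any $x^{k+1}\in K$ such that*

$$(x^{k+1}-q^k)^T(x^*-x^{k+1})\ge0. \tag{3}$$

**Proof:** The distance condition gives $q^k\in\operatorname{int}(K)$, so $x^{k+1}=q^k$ and (3) holds. Adding (3) to $\gamma f(x^*)^T(x^{k+1}-x^*)\ge0$ yields

$$\|x^{k+1}-x^*\|^2\le\big[x^k-x^*-\gamma(f(x^k)-f(x^*))\big]^T(x^{k+1}-x^*).$$

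By (1), the bracket has squared norm at most $\lambda^2\|x^k-x^*\|^2$. Apply the Cauchy–Schwarz inequality. ■

Inequality (3) is the conclusion of Lemma 2 of [2], so every step satisfying that conclusion is covered, whether plain or ellipsoidal. If one $\gamma<2\nu/L^2$ satisfies (3) at all iterations, convergence is linear. The proof uses (1) only for the pair $x^k,x^*$, so it also gives (A) for unbounded $K$ when a solution exists.

Choosing a new small $\gamma$ at each iteration does not turn (A) into convergence. For $K=[0,1]^2$, $f(x)=x-(2,2)$ and $x^0=(1/2,1/4)$, plain steps stay on the line through $x^0$ and $(2,2)$, which misses $x^*=(1,1)$. Assertion (B) does hold in the following special case.

**Proposition 2** *Suppose that $f=\nabla F$ and that the rows of $A$ active at each point of $K$ are linearly independent. If $0<\gamma<2/L$, then (2) converges to $x^*$ from every interior starting point.*

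**Proof:** Reset $\alpha_k=0$ at plain steps and put $z_i=\alpha_ku_i/s_i$. Every step satisfies $f(x^k)+d/\gamma+A^Tz=0$, and therefore

$$F(x^k)-F(x^{k+1})\ge(1/\gamma-L/2)\|d\|^2+\alpha_k\|u\|^2.$$

Hence $d\to0$ and, since $\alpha_k$ is bounded, $s_iz_i=\alpha_ku_i\to0$. At a limit point $\bar x$, the vector $f(\bar x)$ is thus in the span of the active rows. So $\bar x$ is the unique minimizer of $F$ on some face. There are finitely many such points and $d\to0$, so the whole sequence converges to one of them, say $\bar x$.

By linear independence, $z$ tends to some $\bar z$ vanishing on the inactive rows. If $\bar z_i<0$, then eventually $u_i<0$, so $s_i$ increases and cannot tend to zero. Thus $\bar z\ge0$, and $\bar x$ satisfies the Kuhn–Tucker conditions of $VI(K,f)$. ■

## 4. Convergence property of a modified scheme

We now omit the plain step and replace $\alpha_k$ by a constant $\alpha$:

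$$x^{k+1}=x^k-\gamma(I+\mu Q_k)^{-1}f(x^k),\qquad\mu=\gamma\alpha. \tag{4}$$

This reads $x^+-q+\mu Qd=0$, the Kuhn–Tucker condition for projecting $q$ onto the ellipsoid $\{x'\mid(x'-x)^TQ(x'-x)\le r^2\}$ with $r=\|u\|$. So (4) is again an ellipsoidal projection in closed form.

The first lemma is a known bound of Dikin (see [11]) and Stewart [10].

**Lemma 1** *The matrices $WA(I+A^TWA)^{-1}$ are bounded uniformly over all positive diagonal $W$.*

**Proof:** Let $M$ be $A$ stacked on $I$, and let $\Omega=\operatorname{diag}(W,I)$ and $P=(M^T\Omega M)^{-1}M^T\Omega$. Cramer's rule and the Cauchy–Binet formula give, for every vector $c$,

$$Pc=\sum_E\frac{\det(M_E)^2\det\Omega_E}{\det(M^T\Omega M)}\,M_E^{-1}c_E,$$

where $E$ ranges over the sets of $n$ independent rows. The weights sum to one, so $\|P\|\le\max_E\|M_E^{-1}\|$. The matrix in question is the upper block of $P^T$. ■

Write $s_i^*=s_i(x^*)$ and $J=\{i\mid s_i^*=0\}$, and define on $\operatorname{int}(K)$

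$$V(x)=\tfrac12\|x-x^*\|^2+\mu\sum_i\Big(\frac{s_i^*}{s_i(x)}+\log s_i(x)\Big).$$

**Lemma 2** *There is $\bar\gamma>0$, depending only on the problem data, such that for $0<\gamma\le\bar\gamma$ and $\alpha\ge1/\bar\gamma$ every step of (4) from an interior point satisfies*

$$\|u\|\le\tfrac12,\qquad \frac1{s_i^+}\le\frac1{s_i}+1,\qquad V(x^+)\le V(x)-\tfrac12\gamma\nu\|x-x^*\|^2.$$

**Proof:** Let $e=\|x-x^*\|$, and let $C$ denote constants depending only on the data. Lemma 1 with $W=\operatorname{diag}(\mu/s_i^2)$ gives

$$|u_i|\le Cs_i/\alpha. \tag{5}$$

Since $1/s_i^+-1/s_i=u_i/(s_i(1-u_i))$, the first two claims hold for large $\alpha$.

The Kuhn–Tucker conditions give $f(x^*)=-\sum_{i\in J}z_i^*a_i$ for some $z^*$, and $s_i\le Ce$ for $i\in J$. By (1) and (5),

$$\|d\|^2+\mu\|u\|^2=-\gamma f(x)^Td\le\gamma Le\|d\|+\gamma\sum_{i\in J}z_i^*s_iu_i\le\tfrac12\|d\|^2+C\gamma(\gamma+1/\alpha)e^2. \tag{6}$$

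Next use $\log(1-u_i)\le-u_i$, $\ 1/(1-u_i)\le1+u_i+2u_i^2$ and $s_i^*-s_i=a_i^T(x-x^*)$ to obtain

$$V(x^+)-V(x)\le d^T(I+\mu Q)(x-x^*)+\tfrac12\|d\|^2+2\mu\sum_i\frac{s_i^*}{s_i}u_i^2.$$

The first term equals $-\gamma f(x)^T(x-x^*)\le-\gamma\nu e^2$. The inequality $t\le2+(t-1)^2$ with $t=s_i^*/s_i$, together with (5), bounds the last sum by $2\|u\|^2+Ce^2/\alpha^2$. By (6),

$$V(x^+)-V(x)\le-\gamma\,[\nu-C(\gamma+1/\alpha)]\,e^2,$$

which gives the third claim for small $\bar\gamma$. ■

**Proposition 3** *If $0<\gamma\le\bar\gamma$ and $\alpha\ge1/\bar\gamma$, then (4) converges to $x^*$ from every interior starting point.*

**Proof:** Up to a constant, $V=U+\mu\sum_{i\in J}\log s_i$, where

$$U(x)=\tfrac12\|x-x^*\|^2+\mu\sum_{i\notin J}\Big(\frac{s_i^*}{s_i}-1-\log\frac{s_i^*}{s_i}\Big).$$

Here $U(x)\ge\frac12\|x-x^*\|^2$, and $U(x)\to0$ as $x\to x^*$. Writing $s_i^k=s_i(x^k)$, Lemma 2 gives for $j<k$

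$$U(x^k)+\frac{\gamma\nu}2\sum_{l=j}^{k-1}\|x^l-x^*\|^2\le U(x^j)+\mu\sum_{i\in J}\log\frac{s_i^j}{s_i^k}, \tag{7}$$

$$s_i^j/s_i^k\le1+(k-j)s_i^j. \tag{8}$$

Let $\bar x$ be a limit point and let $\varepsilon>0$. Choose a ball $\mathcal B$ about $x^*$ so small that, on $\mathcal B\cap\operatorname{int}(K)$, we have $U\le\varepsilon$ and $s_i\le s_i(\bar x)$ for every $i\in J$ with $s_i(\bar x)>0$.

While the iterates stay outside $\mathcal B$, the left side of (7) grows linearly in $k-j$. By (8), the right side grows at most logarithmically. Hence the sequence enters $\mathcal B$, and the gaps between its visits are bounded by some $T$.

Let $x^k\to\bar x$ along a subsequence, and choose $j\in[k-T,k-1]$ with $x^j\in\mathcal B$. Then $\limsup s_i^j/s_i^k\le1$ for each $i\in J$. If $s_i(\bar x)>0$, this follows from the choice of $\mathcal B$. If $s_i(\bar x)=0$, it follows from (8), because $s_i^j\le2^Ts_i^k\to0$. Now (7) gives $\frac12\|\bar x-x^*\|^2\le\varepsilon$. As $\varepsilon$ is arbitrary, $\bar x=x^*$. ■

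Neither symmetry nor nondegeneracy is used. The rate is not linear when $x^*\in\partial K$, since $s_i^k\ge1/(k+1/s_i^0)$.

## 5. A counterexample

For $0<\varepsilon\le1$, take $G=I$ and

$$K=\{x\in R^3\mid-7\le x_1\le6,\ \ 0\le x_2\le2x_1+16,\ \ 0\le x_3\le1\},$$

$$f(x)=(x_2-1,\,-x_1,\,1)^T+\varepsilon(x-x^*),\qquad x^*=(0,1,0)^T.$$

The symmetric part of $\nabla f$ is $\varepsilon I$, and $x^*$ is the solution because $f(x^*)=(0,0,1)^T$. The constraints are nondegenerate.

The third coordinate will force all late steps to be ellipsoidal. The first two rotate about $(0,1)$, meet the facet $x_2=0$, and cling to it long enough to offset the inward drift. To follow this motion we use the coordinates $p=(\xi,\sigma)$ given by

$$\xi=x_1,\qquad\sigma=x_2-\frac{\gamma}{\omega(x_1)x_2},\qquad\omega(t)=\sqrt{(6-t)^{-2}+(7+t)^{-2}+(8+t)^{-2}}.$$

Put $\sigma_\pm=\max(\pm\sigma,0)$ and $\rho(p)=\|(\xi,\sigma_+-1)\|$. We compare the iterates with the solutions of

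$$\dot p=v(p)=\Big(1-\sigma_+,\ \ \xi+\sigma_-\frac{\omega'(\xi)}{\omega(\xi)}\Big). \tag{9}$$

The field $v$ is locally Lipschitz on $|\xi|<6$ and does not depend on $\gamma$ or $\varepsilon$.

**Lemma 3** *There are compact sets $S\subset N\subset\{3/4<\rho<6\}$ with $(0,5)\in\operatorname{int}(S)$, and constants $T\ge1$ and $\eta>0$, with the following property. For every solution of (9) starting in $S$, the disc of radius $\eta$ about $p(t)$ lies in $N$ for all $t\ge0$, and lies in $S$ for some $t\in[1,T]$.*

**Proof:** For $\sigma\ge0$ the flow is counterclockwise rotation about $(0,1)$ at unit angular speed. For $\sigma\le0$ we have $\dot\xi=1$ and $\frac{d}{dt}(\omega\sigma)=\xi\omega$. Thus a solution entering the lower half-plane at $(-\tau,0)$, with $0<\tau<6$, leaves it at $(h(\tau),0)$, where

$$\int_{-\tau}^{h(\tau)}t\,\omega(t)\,dt=0,\qquad0<h(\tau)<6.$$

It then rotates to $(-h(\tau),0)$. The function $h$ is well defined because the integral diverges at $6$, and it is increasing. The sign of $\tau-h(\tau)$ is that of $\Psi(\tau)=\int_{-\tau}^{\tau}t\,\omega(t)\,dt$.

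Since $(\omega^2)'(0)=2(6^{-3}-7^{-3}-8^{-3})<0$, we have $\Psi(\tau_1)<0$ for some $\tau_1\in(0,1)$. For $0\le t<6$ we have $\omega(t)\ge1/(6-t)$ and $(7-t)^2\omega(-t)^2\le49/36+2<4$. With $\tau_2=5.9$, this gives

$$\Psi(\tau_2)\ge(6\log60-5.9)-2(7\log7-6)>18-16>0.$$

Hence $h$ maps $[\tau_1,\tau_2]$ into $[h(\tau_1),h(\tau_2)]\subset(\tau_1,\tau_2)$.

Let $S$ consist of the points $(r\sin\theta,\,1+r\cos\theta)$ with $|\theta|\le1$, $r=\sqrt{1+\tau^2}$ and $\tau\in[\tau_1,\tau_2]$. After one turn, a solution starting at such a point reaches $(0,1+\sqrt{1+h(\tau)^2})$, which lies in a fixed compact subset of $\operatorname{int}(S)$. The time taken is at least $1$ and uniformly bounded. All forward orbits from $S$ stay in a compact set on which $1\le\rho\le\sqrt{1+\tau_2^2}<6$. Take for $N$ a small compact neighborhood of that set. ■

Let $\delta=\varepsilon+\sqrt\gamma$. From now on $\delta$ is small, and all constants are independent of $k$, $\gamma$ and $\varepsilon$.

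**Lemma 4** *Let $x\in\operatorname{int}(K)$ have coordinates $p\in N$. Then*

$$p^+=p+\gamma v(p)+O(\gamma\delta) \tag{10}$$

*in each of the following cases:*

*(a) $x_2\ge1$, and the step is any convex combination of the plain and ellipsoidal steps;*

*(b) $x_3\le2\gamma$, and the step is ellipsoidal.*

**Proof:** Write $s=x_2$, $\omega=\omega(x_1)$ and $w=\gamma/(\omega s)$. Since $\sigma=s-w$ and $sw=O(\gamma)$,

$$s-\sigma_+=w-\sigma_-=\min(s,w)=O(\sqrt\gamma). \tag{11}$$

So $w=O(1)$, and $(x_1,x_2)$ lies in a fixed compact subset of the open disc of radius $6$ about $(0,1)$. On that subset the slacks $6-x_1$, $7+x_1$ and $2x_1+16-x_2$ are bounded away from zero.

The matrix $Q$ is block diagonal. Its last diagonal entry is at least $x_3^{-2}$. Its leading $2\times2$ block is $B+\operatorname{diag}(0,s^{-2})$, where $B$ is bounded and positive definite, and

$$B_{11}=(6-x_1)^{-2}+(7+x_1)^{-2}+(8+x_1-s/2)^{-2}=\omega^2+O(s).$$

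Let $\alpha=O(1)$ be the value of $\alpha_k$ at $x$. The ellipsoidal step has $\|d\|\le\gamma\|f(x)\|$, and therefore

$$d_1=\gamma(1-s)+O(\gamma\delta),\qquad(1+\gamma\alpha/s^2)\,d_2=\gamma x_1+O(\gamma\delta). \tag{12}$$

*Case (a).* Both steps have $(d_1,d_2)=\gamma(1-s,x_1)+O(\gamma\delta)$. Also $\sigma>0$ and $w^+-w=O(\gamma^2)$. With (11), this gives (10).

*Case (b).* The inverse of the leading block is

$$\frac1{B_{11}+s^2\det B}\begin{pmatrix}1+s^2B_{22}&-s^2B_{12}\\-s^2B_{12}&s^2B_{11}\end{pmatrix}=\operatorname{diag}(\omega^{-2},0)+O(s).$$

We have $f_1=-1+O(s+\varepsilon)$, and the third coordinate contributes $O(\gamma^2)$ to $\alpha^2$. Hence

$$\alpha=1/\omega+O(s+\delta). \tag{13}$$

It follows that $s^2+\gamma\alpha\ge c(s^2+\gamma)$ for a constant $c>0$. This is clear for $s\ge\sqrt\gamma$, and follows from (13) otherwise. By (12), $d_2=O(\gamma s^2/(s^2+\gamma))$, so $d_2/s=O(\sqrt\gamma)$ and $d_2/s^2=O(1)$. Substituting (13) into (12) now yields

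$$(1+w/s)\,d_2=\gamma x_1+O(\gamma\delta).$$

In particular $wd_2/s=O(\gamma)$, and so

$$w^+=w\cdot\frac{\omega(x_1)}{\omega(x_1+d_1)}\cdot\frac1{1+d_2/s}=w-\frac{\omega'}{\omega}wd_1-\frac wsd_2+O(\gamma^{3/2}).$$

By (11), (12) and $sw=O(\gamma)$, we have $d_1=\gamma(1-\sigma_+)+O(\gamma\delta)$ and $wd_1=\gamma\sigma_-+O(\gamma\delta)$. Consequently

$$\sigma^+-\sigma=\Big(1+\frac ws\Big)d_2+\frac{\omega'}{\omega}wd_1+O(\gamma^{3/2})=\gamma\Big(\xi+\sigma_-\frac{\omega'}{\omega}\Big)+O(\gamma\delta).\quad■$$

**Proposition 4** *There is $\varepsilon_0>0$ such that, for all $\varepsilon,\gamma\in(0,\varepsilon_0]$, the sequence generated by (2) for this problem from $x^0=(0,5,1/2)^T$ satisfies $\|x^k-x^*\|\ge1/2$ for every $k$.*

**Proof:** We first record the usual error bound for Euler's method. Suppose that $p^j\in S$, let $p(t)$ solve (9) with $p(0)=p^j$, and put $E_l=\|p^{j+l}-p(l\gamma)\|$. The field $v$ is bounded and Lipschitz on $N$. So each step from $N$ that obeys (10) gives

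$$E_{l+1}\le(1+C\gamma)E_l+C\gamma\delta.$$

As long as (10) holds and $l\gamma\le T+1$, induction gives $E_l=O(\delta)$ and, by Lemma 3, $p^{j+l}\in N$. If (10) holds throughout this period, Lemma 3 also gives $p^{j+l}\in S$ for some $l\ge1$ within it.

Now $p^0=(0,5-O(\gamma))\in S$. The solution from $p^0$ has $\sigma>3$ for $0\le t\le1$, since $1+4\cos1>3$. By induction, for $k\le1/\gamma$ we have $p^k\in N$ and $x_2^k\ge2$, and Lemma 4(a) supplies (10).

During this period, $q^k\in\operatorname{int}(K)$ exactly when

$$q_3^k=x_3^k-\gamma(1+\varepsilon x_3^k)>0.$$

Each plain step lowers $x_3$ by at least $\gamma$, so $q_3^k\le0$ for some $k\le1/(2\gamma)$. Ellipsoidal steps also lower $x_3$, because $Q$ is block diagonal. Hence $q_3^k\le0$ from then on, all later steps are ellipsoidal, and $x_3^k\le2\gamma$.

Lemma 4(b) therefore supplies (10) at every later iterate with $p^k\in N$. By the first paragraph, $p^k$ returns to $S$ infinitely often and never leaves $N$. Finally, (11) gives

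$$\|x^k-x^*\|\ge\rho(p^k)-O(\sqrt\gamma)\ge1/2.\quad■$$

Fixing $\varepsilon=\varepsilon_0$ refutes (B), even if the threshold for $\gamma$ may depend on the starting point.

## 6. The practical version

Let $y^k$ be the point produced by an ellipsoidal step. The practical version of [2] replaces it by

$$x^{k+1}=y^k+\gamma_0\bar t\,(q^k-y^k),\qquad\bar t=\max\{t\mid y^k+t(q^k-y^k)\in K\}\le1,$$

where $\gamma_0\in(0,1)$ is fixed. Plain steps are unchanged, so Proposition 1 holds with the same proof. The counterexample also persists.

**Proposition 5** *Proposition 4 holds for the practical version, with $\varepsilon_0$ depending on $\gamma_0$.*

**Proof:** Every step still lowers $x_3$, and Lemma 4(a) still covers $k\le1/\gamma$. Once $q_3^k\le0$ in this period, the constraint $x_3\ge0$ determines $\bar t$, so $x_3^{k+1}=(1-\gamma_0)y_3^k\le(1-\gamma_0)x_3^k$. For small $\gamma$ and all $k\ge\lfloor1/\gamma\rfloor$, it follows that

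$$x_3^k\le(1-\gamma_0)^{1/(2\gamma)-1}\le\gamma^3.$$

For these $k$ we have $\bar t\le y_3^k/(y_3^k-q_3^k)=O(\gamma^2)$, and hence $x^{k+1}=y^k+O(\gamma^3)$.

If $p^k\in N$, the bounds $w=O(1)$ and $d_2/s=O(\sqrt\gamma)$ in the proof of Lemma 4 give $y_2^k\ge c\gamma$ for a constant $c>0$. So $\nabla\sigma=O(1/\gamma)$ between $y^k$ and $x^{k+1}$, and the additional move changes $p$ by $O(\gamma^2)$. Thus (10) remains valid, and the proof of Proposition 4 applies. ■
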